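# Optimal shrinkage of singular values when the noise is a second heartbeat

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fetal electrocardiography, a recording is cut at $n$ maternal beats, and the fetal heartbeat in the resulting matrix is treated as noise with a separable covariance structure. We ask what the detection threshold of such noise really is. We model the fetal signal as a periodic pulse train and let the maternal beat intervals fluctuate with standard deviation $\sigma$. The noise covariance is then exactly separable and independent of $\sigma$, yet the threshold jumps from zero to infinity at $\sigma\asymp n^{-3/2}$. Below this scale, a signal of any fixed strength creates an informative outlier. Above it, no shrinker, even with oracle weights, improves on the zero estimator at any fixed strength. Outliers then appear exactly at strength $\sqrt{\gamma\log N/\log\log N}$, where $N=\min(n,\sigma^2n^3)$ and $\gamma$ is the maximal sampled pulse energy. Clipping the entries removes the obstruction.

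## 1. Introduction

Consider $n$ noisy samples of dimension $p$, arranged in the matrix
$$\widetilde S=S+Z=d\,\mathbf u\mathbf v^\top+Z\in\mathbb R^{p\times n},\tag{1}$$
where $\mathbf u,\mathbf v$ are unit vectors and $d>0$ is the signal strength. Singular value shrinkage keeps the singular vectors of $\widetilde S$ and replaces its singular values by suitable weights.

For white noise, the optimal weights are explicit [7]. For noise with a compactly supported limiting spectrum, they are determined by the $D$-transform [1], which OptShrink [14] estimates from the data. Su and Wu [20] developed eOptShrink for separable noise $Z=A^{1/2}XB^{1/2}$, where $X$ has independent entries. Their theory has a threshold $\alpha\in(0,\infty)$: a signal creates an outlier above the bulk when $d>\alpha$. Later work treats partly known noise covariances [8] and general variance profiles [10]. Edge statistics have also been shown to match the Gaussian ones for certain nonlinear data [22].

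The motivating application of [20] is the fetal electrocardiogram (fECG). Each column is a piece of an abdominal recording, aligned at a maternal beat. The maternal component is the signal, and the fECG belongs to the noise, which is assumed to be separable. However, the fetal contribution to each column is the same waveform, shifted by a single phase. This suggests a question that we have not seen raised.

*What is the detection threshold when the noise really is a second heartbeat, and does heart rate variability help or hurt?*

The closest earlier results concern independent phases. The noise then resembles a random Vandermonde matrix [16], and its Gram matrix resembles a Euclidean random matrix [3]. Tucci and Whiting [21] placed the squared norm of a random Vandermonde matrix between the orders $\log n/\log\log n$ and $\log n$. High degrees have a similar effect in sparse graphs [9]. At the other extreme, perfectly regular beats give phases $j\omega \bmod 1$, whose local statistics are not Poisson [13]. Pair correlations of such sequences under independent perturbations are studied in [17].

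We treat both regular and irregular beats and locate the transition between them. First, for nearly regular beats, the threshold is zero. Second, once the variability exceeds $n^{-3/2}$ in order, shrinkage recovers nothing of a bounded signal, even if it uses every singular vector. Third, we find the diverging threshold with its exact constant throughout this range. The noise has the same, exactly separable, covariance in all these cases.

Section 2 gives the model, Section 3 the main results, and Section 4 a remedy. The proofs are in the appendix. The paper is theoretical and reports no experiments.

NOTATION: $\mathbb T_p=\mathbb R/p\mathbb Z$, and $|t|_p$ is the distance from $t$ to $p\mathbb Z$. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. Positive constants $c,C$ may vary between occurrences. Limits of random quantities, and the symbols $O_P$ and $o_P$, are in probability as $n\to\infty$.

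## 2. Preliminaries

### 2.1. Background on random matrix theory

Let $\lambda_1\ge\dots\ge\lambda_{p\wedge n}$ be the squared singular values of $Z$, and let $\widetilde S=\sum_i\widetilde\lambda_i^{1/2}\widetilde{\boldsymbol\xi}_i\widetilde{\boldsymbol\zeta}_i^\top$ be any SVD, in decreasing order. Set
$$m_1(z)=\tfrac1p\operatorname{Tr}(ZZ^\top-z)^{-1},\qquad m_2(z)=\tfrac1n\operatorname{Tr}(Z^\top Z-z)^{-1},\qquad \mathcal T(z)=zm_1(z)m_2(z).$$
In [1, 20], an outlier asymptotically solves $\mathcal T(z)=d^{-2}$, and $\alpha^{-2}$ is the value of the limiting $D$-transform at the bulk edge. As noted in [1], there is no threshold if this value is infinite.

### 2.2. Model assumption

**Assumption 2.1.** Time is measured in samples, and $p/n\to\beta\in(0,\infty)$.

(i) *(Fetal signal).* Fix an integer $w$ and a nonzero pulse $g\in C^2(\mathbb R)$ that vanishes outside $(0,w)$ and has $\int g=0$. Set $f(t)=\sum_{k\in\mathbb Z}g(t-kp)$.

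(ii) *(Maternal beats).* For some $\sigma=\sigma_n\ge0$, the beat times are
$$t_j=t_0+p\,(j\omega+\sigma W_j).$$
Here $t_0$ is uniform on $[0,p]$, $\omega$ is uniform on $[1,2]$, and $W$ is a random walk from $0$ with standard Gaussian steps.

(iii) *(Noise).* $Z=F+\tau X$, where $F_{ij}=f(t_j+i)$, the constant $\tau\ge0$ is fixed, and $X$ has independent $N(0,1/n)$ entries.

(iv) *(Signal).* $\mathbf u$ and $\mathbf v$ are uniform on their unit spheres. The variables $t_0,\omega,W,X,\mathbf u,\mathbf v$ are independent.

Thus $\omega$ is the ratio of the two heart rates, and $\sigma$ is the beat-to-beat variability in units of the fetal period. We idealize by letting each window cover exactly one fetal period. Part (iv) is the random signal model of [20]. Define
$$\gamma=\max_\theta\sum_{i\in\mathbb Z}g(\theta+i)^2>0.$$

For $j\ne l$, the pair $(t_0+pj\omega,\,t_0+pl\omega)$ is uniform on $\mathbb T_p^2$. Hence **the $t_j$ are pairwise independent and uniform on $\mathbb T_p$**, even conditionally on $W$. With $R(x)=\int g(t)g(t+x)\,dt$ and $p>2w$, this gives
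$$\mathbb EZ=0,\qquad \mathbb E Z_{ij}Z_{kl}=\tfrac1nA_{ik}\delta_{jl},\qquad A_{ik}=\tfrac npR(|i-k|_p)+\tau^2\delta_{ik}.\tag{2}$$
So $Z$ has exactly the covariance of $A^{1/2}X$, for every $\sigma$.

The matrix $A$ is circulant, with a trigonometric polynomial as its symbol. If $\pi$ is its limiting spectral law, the equation $\beta\int a^2(x-a)^{-2}\pi(da)=1$ therefore has a root $x$ above the support. The Gaussian model $A^{1/2}X$ has the threshold $\alpha=\big(\int(x-a)^{-1}\pi(da)\big)^{-1/2}\in(0,\infty)$.

By absolute continuity, all theorems below remain true if $\omega$ has any other fixed density.

### 2.3. Optimal shrinkers for the Frobenius loss

The matrices $\widetilde{\boldsymbol\xi}_i\widetilde{\boldsymbol\zeta}_i^\top$ are orthonormal, so
$$\min_{\varphi\in\mathbb R^{p\wedge n}}\Big\|S-\sum_i\varphi_i\widetilde{\boldsymbol\xi}_i\widetilde{\boldsymbol\zeta}_i^\top\Big\|_F^2=d^2(1-\Gamma),\qquad \Gamma=\sum_i\langle\mathbf u,\widetilde{\boldsymbol\xi}_i\rangle^2\langle\mathbf v,\widetilde{\boldsymbol\zeta}_i\rangle^2.\tag{3}$$
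The weights in (3) may depend on $S$. Thus $\Gamma$ bounds the fraction of the signal energy recovered by any shrinkage algorithm, including those of [5, 14, 20].

## 3. Main results

Over the whole recording, the beats drift by about $\sigma\sqrt n$ fetal periods, while a pulse lasts about $1/n$ of a period. These quantities are comparable at $\sigma=n^{-3/2}$.

### 3.1. Results of singular values

**Theorem 3.1.** *Suppose Assumption 2.1 holds. If $\sigma=O(n^{-3/2})$, then $\lambda_1=O_P(1)$. If $\sigma n^{3/2}\to0$, then for all fixed $d,\delta>0$ there is $c>0$ such that, for $0\le\tau\le c$,*
$$\liminf_{n\to\infty}\mathbb P\big(\widetilde\lambda_1\ge\lambda_1+c\big)\ge1-\delta.$$

In particular, against a regular heartbeat alone ($\tau=0$), the threshold is zero.

**Theorem 3.2.** *Suppose Assumption 2.1 holds and $\sigma n^{3/2}\to\infty$. Set*
$$N=n\wedge\sigma^2n^3,\qquad \alpha_n^2=\gamma\,\frac{\log N}{\log\log N}.$$

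*(i) The empirical spectral distribution of $(FF^\top)^{1/2}$ converges weakly to a deterministic law $\mu_1$. For every $K$ there is $c_K>0$ such that $\mu_1(J)\ge c_K|J|$ for all intervals $J\subset(0,K]$.*

*(ii) For every $\tau\ge0$ and every sequence $d=d_n$,*
$$\lambda_1/\alpha_n^2\to1,\qquad \widetilde\lambda_1/(d\vee\alpha_n)^2\to1.$$

Hence $\|Z\|$ is bounded in probability if and only if $\sigma=O(n^{-3/2})$. For $\sigma=n^{-a}$ with $a<3/2$, we obtain
$$\alpha_n^2\sim\gamma\,\min(1,\,3-2a)\,\frac{\log n}{\log\log n},$$
so there is a second transition at $\sigma=1/n$.

### 3.2. Results of singular vectors

**Theorem 3.3.** *Suppose Assumption 2.1 holds.*

*(i) If $\sigma n^{3/2}\to0$, the event in Theorem 3.1 may also be required to satisfy $\langle\mathbf u,\widetilde{\boldsymbol\xi}_1\rangle^2\wedge\langle\mathbf v,\widetilde{\boldsymbol\zeta}_1\rangle^2\ge c$.*

*(ii) If $\sigma n^{3/2}\to\infty$ and $d/\alpha_n\to x$, both squared overlaps tend to $1$ when $x>1$, and to $0$ when $x<1$.*

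An unbounded noise spectrum does not by itself defeat shrinkage, since an informative singular vector could lie further down. The next theorem excludes this possibility.

**Theorem 3.4.** *Suppose Assumption 2.1 holds and $\sigma n^{3/2}\to\infty$. For all fixed $d>0$ and $\tau\ge0$, we have $\Gamma\to0$. That is, the best shrinker asymptotically has the Frobenius loss of the zero estimator.*

By contrast, Theorem 3.3(i) gives $\Gamma\ge c^2$ for regular beats. Variability thus makes the samples more nearly independent, but makes shrinkage worse.

For $80$ beats and a fetal period of $430$ ms, the critical variability is about $0.6$ ms, so physiological variability lies above it. Since $\alpha_n$ grows very slowly, this does not conflict with the recovery of strong maternal components reported in [20]. We do not determine the threshold when $\sigma\asymp n^{-3/2}$, nor the behavior of $\Gamma$ when $1\ll d\le\alpha_n$.

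## 4. Proposed clipping step

The obstruction in Theorem 3.4 comes from taking the SVD of the raw data. It can be removed by an entrywise step, in the spirit of robust PCA [15]. Here we allow a separable background noise.

**Algorithm 1.** Set $\kappa=n^{-1/2}\log n$. Form $\widetilde S^\kappa$ by clipping each entry of $\widetilde S$ to $[-\kappa,\kappa]$, and apply singular value shrinkage to $\widetilde S^\kappa$.

**Theorem 4.1.** *In Assumption 2.1, replace $\tau X$ by $Z_0=A_0^{1/2}XB_0^{1/2}$, with $A_0,B_0$ deterministic and of bounded norm. For fixed $d$ and every sequence $\sigma\ge0$,*
$$\|\widetilde S^\kappa-(S+Z_0)\|=O_P(n^{-1/2}\log^{3/2}n).$$

By the perturbation bounds of Weyl and Wedin, the singular values of $\widetilde S^\kappa$, and the singular vectors of a separated outlier, asymptotically agree with those of $S+Z_0$. The threshold is therefore that of the background alone. Clipping uses the delocalization of $S$, so it concerns weak components rather than the dominant maternal waveform.

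## Reference

[1] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.

[2] P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46, 1997.

[3] C. Bordenave. Eigenvalues of Euclidean random matrices. *Random Structures Algorithms* 33, 2008.

[4] H. Cycon, R. Froese, W. Kirsch and B. Simon. *Schrödinger Operators.* Springer, 1987.

[5] D. Donoho, M. Gavish and E. Romanov. ScreeNOT: exact MSE-optimal singular value thresholding in correlated noise. arXiv:2009.12297.

[6] R. B. Dozier and J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.* 98, 2007.

[7] M. Gavish and D. Donoho. Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* 63, 2017.

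[8] M. Gavish, W. Leeb and E. Romanov. Matrix denoising with partial noise statistics. arXiv:2211.00986.

[9] M. Krivelevich and B. Sudakov. The largest eigenvalue of sparse random graphs. *Combin. Probab. Comput.* 12, 2003.

[10] B. Landa, F. Strino, F. Parisi, R. Li and Y. Kluger. Blind noise equalization for large data matrices under general variance profiles. arXiv:2611.08784.

[11] L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.* 10, 1960.

[12] C. L. Mallows. An inequality involving multinomial probabilities. *Biometrika* 55, 1968.

[13] J. Marklof. The $n$-point correlations between values of a linear form. *Ergodic Theory Dynam. Systems* 20, 2000.

[14] R. R. Nadakuditi. OptShrink. *IEEE Trans. Inform. Theory* 60, 2014.

[15] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. *NeurIPS*, 2014.

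[16] Ø. Ryan and M. Debbah. Asymptotic behavior of random Vandermonde matrices with entries on the unit circle. *IEEE Trans. Inform. Theory* 55, 2009.

[17] A. Schmiedt and C. Weiß. The pair correlation function of multi-dimensional low-discrepancy sequences with small stochastic error terms. *J. Number Theory*, 2024.

[18] B. Simon. The bound state of weakly coupled Schrödinger operators in one and two dimensions. *Ann. Physics* 97, 1976.

[19] B. Simon and T. Wolff. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Comm. Pure Appl. Math.* 39, 1986.

[20] P.-C. Su and H.-T. Wu. Data-driven optimal shrinkage of singular values under high-dimensional noise with separable covariance structure. arXiv:2207.03466.

[21] G. Tucci and P. Whiting. Eigenvalue results for large scale random Vandermonde matrices with unit complex entries. *IEEE Trans. Inform. Theory* 57, 2011.

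[22] Tracy–Widom–Airy statistics at each spectral edge for sample covariance matrices with non-linear data. arXiv:2612.21535.

## S.1. Background knowledge

### Some linear algebra tools

Write $\mathbf f(t)=(f(t+i))_{i=1}^p$, so that $F$ has columns $\mathbf f(t_j)$. We use the following facts.

- The vector $\mathbf f(t+1)$ is a cyclic shift of $\mathbf f(t)$.
- It is supported on at most $w$ cyclically consecutive rows, and $\|\mathbf f(t)\|^2\le\gamma$.
- The supports of $\mathbf f(t)$ and $\mathbf f(t')$ are disjoint if $|t-t'|_p\ge w$.

Fix $\theta_*$ with $\|\mathbf f(\theta_*)\|^2=\gamma$. By the *Schur test*, a matrix with entries bounded by $a$, and with at most $r$ nonzero entries per row and $r'$ per column, has norm at most $a\sqrt{rr'}$.

Set
$$\mathcal H=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\quad \mathbf U=\begin{pmatrix}\mathbf u&0\\0&\mathbf v\end{pmatrix},\quad \mathbf D=\begin{pmatrix}0&d\\d&0\end{pmatrix},\quad\widetilde{\mathcal H}=\mathcal H+\mathbf U\mathbf D\mathbf U^\top.$$
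Conditionally on $Z$, the standard variance bound for quadratic forms on the sphere gives
$$M(z):=\mathbf U^\top(\mathcal H-z)^{-1}\mathbf U=\operatorname{diag}\big(zm_1(z^2),\,zm_2(z^2)\big)+O_P\Big(\frac{n^{-1/2}}{\operatorname{dist}(z,\operatorname{Spec}\mathcal H)}\Big).\tag{S.1}$$

### Some probabilistic tools

For an integer $b\ge2$, let $\mathcal F_b$ be generated by $t_0,\omega,W_b,W_{2b},\dots$. Call the sets $\{j:(a-1)b<j<ab\}$, $1\le a\le n/b$, *blocks*. Given $\mathcal F_b$, different blocks are independent Gaussian bridges, and
$$t_j\mid\mathcal F_b\ \sim\ N\big(\bar t_j,\ p^2\sigma^2h(b-h)/b\big),\qquad j=(a-1)b+h.\tag{S.2}$$
Since $\bar t_j$ equals $t_0+pj\omega$ plus a function of $W$, the $\bar t_j$ are also pairwise independent and uniform on $\mathbb T_p$.

**Lemma S.1** ([12]). *A multinomial vector $(N_i)$ satisfies $\mathbb P(N_i\le a_i\text{ for all }i)\le\prod_i\mathbb P(N_i\le a_i)$.*

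**Lemma S.2** ([6], applied to $Z$ and $Z^\top$). *Suppose the spectral distributions of $(FF^\top)^{1/2}$ and $(F^\top F)^{1/2}$ converge to deterministic laws $\mu_1,\mu_2$. For $\operatorname{Im}z>0$, we have $zm_a(z^2)\to G_a(z)$, where $G_1,G_2$ are Stieltjes transforms of symmetric probability measures. With $z_1=z+\tau^2G_2$ and $z_2=z+\tau^2\beta G_1$,*
$$G_1=\int\frac{z_2\,\mu_1(ds)}{s^2-z_1z_2},\qquad G_2=\int\frac{z_1\,\mu_2(ds)}{s^2-z_1z_2}=\beta G_1-\frac{1-\beta}z.$$

The result in [6] concerns almost sure convergence. The version in probability follows by taking subsequences.

## S.2. Proof of Theorems 3.1 and 3.3(i)

We show that $\mathcal T$ diverges at the top of the spectrum. The mechanism resembles the binding by weak potentials in low dimensions [18]. Fix a small $\delta>0$. In Steps I–IV, take $\sigma=\tau=0$.

**Step I. Separate the phases.** Let $E$ be the event that $|pq\omega|_p\ge p\delta/n$ for all $1\le q\le n$. Then $\mathbb P(E)\ge1-2\delta$, and we work on $E$.

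The $t_j$ are $p\delta/n$-separated on $\mathbb T_p$. By the Schur test, the matrices with columns $\mathbf f^{(k)}(t_j+\theta)$, for $k=0,1,2$, have norm at most $C_\delta$, uniformly in $\theta$. The absolute row sums of $F^\top F$ are also at most $C_\delta$. Moreover, $\lambda_1\ge n^{-1}\|F\|_F^2$, and the right side tends to $\int g^2>0$ by pairwise independence.

**Step II. Localize a top singular vector.** We use the IMS localization argument [4]. Fix $\ell\ge2$ and $\chi\in C^1$ supported in $[0,1]$ with $\int\chi^2=1$. On $\mathbb T_p$, put $\chi_y(t)=\ell^{-1/2}\chi((t-y)/\ell)$. If $|t-t'|_p\le w$, then
$$\int\chi_y(t)\chi_y(t')\,dy=1-\tfrac12\int\big(\chi_y(t)-\chi_y(t')\big)^2dy=1+O(\ell^{-2}).$$
Let $\boldsymbol\zeta$ be a top right singular vector of $F$, and put $\psi^y_j=\chi_y(t_j)\zeta_j$. Then
$$\int\|\psi^y\|^2dy=1,\qquad \int\|F\psi^y\|^2dy\ge\lambda_1-C_\delta\ell^{-2}.$$
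Hence there is a unit vector $\psi$ with $\|F\psi\|^2\ge\lambda_1-C_\delta\ell^{-2}$ such that $\{t_j:\psi_j\ne0\}$ lies in an arc of length $\ell$.

**Step III. Translate this vector.** Let $H=\lfloor\delta n/\ell\rfloor$. Call $\ell$ *good* if
$$|pq\omega|_p>\ell+w\quad\text{for all integers }q\in[1,H]\cup[n-H,n].$$
For large $n$, this fails with probability at most $2(2H+1)(\ell+w)/p\le C\delta$, where $C$ does not depend on $\ell$.

Suppose $\ell$ is good. The difference $q$ between the largest and smallest indices in the support of $\psi$ satisfies $|pq\omega|_p\le\ell$, so $q<n-H$. There are therefore $H$ consecutive integers $h$ for which the translate $\psi^{(h)}_{j+h}=\psi_j$ is supported in $\{1,\dots,n\}$.

Translation by $h$ rotates the arc by $ph\omega$. By goodness, the rotated arcs are more than $w$ apart. Thus the $\psi^{(h)}$ have disjoint supports, and so do the $F\psi^{(h)}$.

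We have $\|F\psi^{(h)}\|^2=Q(ph\omega)$, where $Q(\theta)=\|\sum_j\psi_j\mathbf f(t_j+\theta)\|^2$. This function is $1$-periodic, and $|Q''|\le C_\delta$ by Step I. Within $1/\ell$ of a maximizer, it is at least $Q(0)-C_\delta\ell^{-2}$.

The variable $p\omega$ is uniform modulo $1$, and $H\to\infty$. By Weyl's equidistribution theorem, the discrepancy of $H$ consecutive multiples of $p\omega$ tends to zero in probability. So, with probability tending to one, at least $H/\ell$ of the $ph\omega$ fall in that arc of length $2/\ell$. The min-max principle gives
$$\#\{i\le p\wedge n:\lambda_1-\lambda_i\le C_\delta\ell^{-2}\}\ge\frac{\delta n}{2\ell^2}.\tag{S.3}$$

**Step IV. Sum over scales.** Fix $L$, and take $\ell=2^k$ for $1\le k\le L$. By Markov's inequality, at least half of these scales are good, except with probability $C\delta$. Put $\epsilon_k=C_\delta4^{-k}$. For $y\ge0$,
$$\sum_{k\le L}\epsilon_k^{-1}\mathbf 1(y\le\epsilon_k)\le\frac3{y+\epsilon_L}.$$
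Taking $y=\lambda_1-\lambda_i$ and using (S.3), we obtain
$$\frac1n\sum_{i\le p\wedge n}\frac1{\lambda_1+\epsilon_L-\lambda_i}\ge c_\delta L.$$
Since $\lambda_1$ is bounded below, $\mathcal T(\lambda_1+\epsilon_L)\ge c_\delta L^2$. Choose $L$ so that this exceeds $3d^{-2}$, and write $\epsilon=\epsilon_L$.

**Step V. Restore $\sigma$ and $\tau$.** Let $F^0$ be the matrix with $\sigma=0$ and the same $t_0,\omega$. We have $\max_{j\le n}|p\sigma W_j|=O_P(\sigma n^{3/2})$. If $\sigma=O(n^{-3/2})$, Step I bounds the maximal number of nonzero entries in a row of $F-F^0$ by $O_P(1)$. The Schur test then gives
$$\|F-F^0\|=O_P(\sigma n^{3/2}).$$
As $\|X\|\to1+\sqrt\beta$, this proves $\lambda_1=O_P(1)$.

Now let $\sigma n^{3/2}\to0$, and let $\tau$ be small in terms of $d$ and $\delta$. By Weyl's perturbation inequality, with probability at least $1-C\delta-o(1)$,
$$\|Z\|\le C_\delta,\qquad \mathcal T(\lambda_1+\epsilon)\ge2d^{-2}.$$

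**Step VI. Find the outlier.** Put $s_0=(\lambda_1+\epsilon)^{1/2}$. On $[s_0,\infty)$, the resolvent of $\mathcal H$ is uniformly bounded and Lipschitz, and it vanishes at infinity. Hence the error in (S.1) is $o_P(1)$ uniformly there, and
$$\det(I+\mathbf DM(s))=1-d^2\mathcal T(s^2)+o_P(1).$$
This determinant is negative at $s_0$ and tends to $1$ at infinity. It therefore has a zero $s>s_0$, which is an eigenvalue of $\widetilde{\mathcal H}$. Since $\widetilde\lambda_2\le\lambda_1$, we have $\widetilde\lambda_1=s^2\ge\lambda_1+\epsilon$.

Let $\mathbf w=(\widetilde{\boldsymbol\xi}_1,\widetilde{\boldsymbol\zeta}_1)$, and let $\mathbf c=\mathbf U^\top\mathbf w$ be the pair of overlaps. From $(\mathcal H-s)\mathbf w=-\mathbf U\mathbf D\mathbf c$, we get
$$d\|\mathbf c\|\ge s_0-\|Z\|,\qquad \mathbf c=-M(s)\mathbf D\mathbf c.$$
The first relation bounds $\|\mathbf c\|$ below. The matrix $M(s)$ is bounded and asymptotically diagonal, so the second gives $|c_1|\le C'|c_2|+o_P(1)$ and $|c_2|\le C'|c_1|+o_P(1)$, with $C'=C'(d,\delta)$. Both overlaps are thus bounded below. Renaming $C\delta$ as $\delta$ finishes the proof. ∎

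## S.3. Proof of Theorem 3.2(i)

**Lemma S.3.** *Suppose $\sigma n^{3/2}\to\infty$, and fix $\ell$. Uniformly over Borel sets $B\subset\mathbb T_p$ with $|B|\le\ell$, the restriction of $\sum_{j=1}^n\delta_{t_j}$ to $B$ is within $o(1)$, in total variation, of a Poisson process of intensity $1/\beta$.*

*Proof.* We apply Le Cam's method [11] conditionally. Fix $m$, and take blocks with $b=\lfloor n/m\rfloor$. The at most $2m$ indices outside the blocks miss $B$ with probability $1-o(1)$.

Let $\rho_j$ be the density of $t_j$ on $\mathbb T_p$ given $\mathcal F_b$. It is a fixed wrapped Gaussian density, translated by $\bar t_j$. For each $y$, the variables $\rho_j(y)$ are thus pairwise independent with mean $1/p$. A wrapped Gaussian density with standard deviation $s$ is at most $1/p+1/s$. By (S.2), the sum over one block satisfies
$$\operatorname{Var}\sum_j\rho_j(y)\le\frac1p\sum_j\|\rho_j\|_\infty\le\frac b{p^2}+\frac{C\sqrt b}{p^2\sigma}\to0.$$
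Put $r=(b-1)/p$ and $\Delta=\int_B|\sum_j\rho_j(y)-r|\,dy$. Then $\mathbb E\Delta\to0$.

Let $Y$ count the points of this block in $B$, and put $e=\mathbb E[Y(Y-1)\mid\mathcal F_b]$. Pairwise independence gives $\mathbb Ee\le(r\ell)^2\le C/m^2$.

The conditional law of the block's points in $B$ assigns mass at most $e$ to configurations with two or more points. Its one-point part differs from the mean measure $\sum_j\rho_j(y)\,dy$ by mass at most $e$. The analogous bounds for a Poisson process of intensity $r$ hold with $(r\ell)^2$ in place of $e$. The two laws are therefore within $\Delta+2e+2(r\ell)^2$ in total variation.

Sum over the $m$ conditionally independent blocks and take expectations. Since $mr\to1/\beta$, the total distance is at most $C/m+o(1)$. Now let $m\to\infty$. ∎

For an integer $\ell$, cut $\mathbb T_p$ into the *cells* $[a\ell,(a+1)\ell)$ and a remainder shorter than $\ell$. Apply Lemma S.3 to pairs of cells and use Chebyshev's inequality. The average over cells of any bounded measurable function of the cell's configuration then converges to its Poisson mean.

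**Step I. The limit exists.** Delete the columns for which $t_j$ is in the remainder or within $w$ of a cut. This changes $F$ by a matrix of rank at most $(2w/\ell+o_P(1))n$.

What remains is a direct sum over cells. The number of singular values above $x\ge0$ in a summand is a bounded function of its cell's configuration. So $p^{-1}$ times the corresponding number for $F$ is within $C/\ell+o_P(1)$ of a constant. As $\ell$ is arbitrary, it converges. The bound $\|F\|_F^2\le\gamma n$ gives tightness, and hence the limit $\mu_1$.

**Step II. Bound the limit below.** Take $\ell=3w+4$, and choose $y\in[w+1,w+2)$ with $y\equiv\theta_*\pmod 1$. Suppose the points $\mathbf t$ of a cell, measured from its left end, all lie in $[w,\ell-w]$. Their columns then form a direct summand of $F$. The second singular value $s(\mathbf t)$ of this summand is a Lipschitz function of $\mathbf t$. Consider two families of segments, parametrized by $x\in[0,1]$.

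*(a)* Take the two points $(t,t+xw)$ with $t$ near $y$. Along each segment, $s$ runs from $0$ to $\|\mathbf f(t)\|\ge\sqrt\gamma/2$.

*(b)* Take $m$ points at $y$ and $m$ points at $y+xw$, where $m\gamma>K^2$. Then $s$ runs from $0$ to $\sqrt{m\gamma}$. On all nearby parallel segments in $\mathbb R^{2m}$, it runs from below $\sqrt\gamma/2$ to above $K$.

A Lipschitz function that crosses an interval $J$ spends time at least $c|J|$ in it. By Fubini's theorem, for every closed interval $J\subset(0,K]$, the Poisson probability of such an isolated configuration with $s(\mathbf t)\in J$ is at least $c_K|J|$. Different cells give different summands, so $\mu_1(J)\ge c_K|J|/\ell$. ∎

## S.4. Proof of Theorems 3.2(ii) and 3.3(ii)

Write $L_N=\log N/\log\log N$, and fix $\epsilon\in(0,1)$. Note that $k\sim xL_N$ implies $k\log k\sim x\log N$. Let $V(\ell)$ be the largest number of the points $t_1,\dots,t_n$ in an arc of length $\ell$.

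**Step I. Bound the largest cluster.** Extend the beats to $j\le2n$, fix $\ell$, and let $k\to\infty$. A *chain* is an increasing $k$-tuple of indices in $[1,2n]$ whose consecutive beat times are within $\ell+2$ on $\mathbb T_p$. Put
$$r(q)=\mathbb P\big(|t_q-t_0|_p\le\ell+2\mid\omega\big),\qquad \Lambda=\sum_{q\ge1}r(q)e^{-kq/n}.$$
Since $\mathbb Er(q)=2(\ell+2)/p$, we have $\mathbb E\Lambda\le C_\ell/k$. Thus $\Lambda\le(\log k)/k$ with probability tending to one. Given $\omega$, the increments of $t_j$ are independent, so the conditional mean number of chains is at most
$$2n\sum_{q_1+\dots+q_{k-1}\le2n}\ \prod_ar(q_a)\le2n\,e^{2k}\Lambda^{k-1}.\tag{S.4}$$

Let $b=\lfloor n/N^{1+\epsilon}\rfloor$. With probability tending to one,
$$p\sigma|W_{j+h}-W_j|\le1\qquad(j\le n,\ 0\le h\le b).$$
This is trivial if $b=0$. Otherwise $N=\sigma^2n^3$, so $p^2\sigma^2b\le CN^{-\epsilon}$. The Gaussian maximal inequality on $O(n/b)$ intervals of length $2b$ then bounds the failure probability by $CN^{1+\epsilon}e^{-cN^\epsilon}$.

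On this event, $k$ points in an arc of length $\ell$ yield $b+1$ chains, obtained by translating their indices by $h=0,\dots,b$. Markov's inequality and (S.4) give
$$\mathbb P(V(\ell)\ge k)\le2N^{1+\epsilon}e^{2k}\Big(\frac{\log k}k\Big)^{k-1}+o(1).$$
This tends to zero for $k=\lceil(1+2\epsilon)L_N\rceil$.

For integer $\ell$, any $\ell$ cyclically consecutive rows of $F$ meet at most $V(\ell+w)$ columns. They therefore form a submatrix of squared norm at most $\gamma V(\ell+w)$. Each row belongs to $\ell$ such submatrices, and each column meets at most $\ell+w$ of them. Summing over the submatrices gives
$$\|F\|^2\le(1+w/\ell)\,\gamma V(\ell+w).$$
As $\ell$ and $\epsilon$ are arbitrary, $\|F\|^2\le(1+o_P(1))\gamma L_N$.

**Step II. Prepare independent trials.** Now put $k=\lfloor(1-\epsilon)L_N\rfloor$. Let $b$ be the smallest positive even integer with $p\sigma\sqrt b\ge k^2$, and let $D=(p\sigma\sqrt b)\wedge p$. Then
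$$b/n\le Ck^4/N,\qquad D\ge k^2,\qquad D\le2k^2\ \text{ if }b>2.$$
Divide $\mathbb T_p$ into $\lfloor p/D\rfloor$ equal arcs, each of length between $D$ and $2D$.

Call an index *central* if $b/4\le h\le3b/4$ in (S.2). There are at least $(1/2-o(1))n$ central indices. For each of them, the density of $t_j$ given $\mathcal F_b$ is at least $c/D$ on the arc containing $\bar t_j$.

Join a block to an arc by an edge if one of its central indices has $\bar t_j$ in that arc. Consider the pairs of central indices that share both a block and an arc. There are none if $b=2$. Otherwise, pairwise independence bounds their expected number by $2nbD/p\le Cnk^6/N=o(n)$. Hence there are at least $n/3$ edges, with probability tending to one.

Each block has at most $b$ edges. As long as at most $n/(6b)$ blocks have been used, at least $n/6$ edges remain. Some arc is then joined to at least $m=\lceil nD/(6p)\rceil$ unused blocks. Select $m$ of them, take one corresponding central index from each, and call these indices a *trial*.

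Repeating this gives $T$ trials on disjoint sets of blocks, with $Tm>n/(6b)$. Since $m\asymp D$,
$$TD\ge cn/b\ge cN/k^4.$$
The selection is $\mathcal F_b$-measurable, and all selected points are conditionally independent.

**Step III. Find a large cluster.** Call the intervals $\theta_*+i+[0,\epsilon]$, $i\in\mathbb Z$, *targets*. The arc of a trial contains at least $D/2$ targets. Each of the trial's $m$ points lands in each of these targets with probability at least $q=c\epsilon/D$. After independent thinning, these probabilities equal $q$, so the counts are multinomial.

Since $m\asymp D\gg k$, a given target receives at least $k$ points with probability at least
$$\binom mkq^k(1-q)^m\ge(c_\epsilon/k)^k.$$
By Lemma S.1 and independence of the trials, the conditional probability that no target receives $k$ points is at most
$$\exp\big(-\tfrac12TD(c_\epsilon/k)^k\big)\le\exp\big(-N^{\epsilon-o(1)}\big)\to0.$$
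Points in one target give columns within $C\epsilon$ of a common vector of norm $\sqrt\gamma$. Thus $\|F\|\ge\sqrt k\,(\sqrt\gamma-C\epsilon)$. Together with Step I and $\|\tau X\|=O_P(1)$, this proves $\lambda_1/\alpha_n^2\to1$.

**Step IV. Add the signal.** Since $\|Z\|_F^2=O_P(n)$, we have $\|Z\mathbf v\|+\|Z^\top\mathbf u\|=O_P(1)$. With $P=I-\mathbf u\mathbf u^\top$ and $P'=I-\mathbf v\mathbf v^\top$, it follows that $\|Z-PZP'\|=O_P(1)$. The matrix $S+PZP'$ is an orthogonal direct sum, so
$$s:=\widetilde\lambda_1^{1/2}=(d\vee\|Z\|)+O_P(1).$$
This proves Theorem 3.2(ii).

Project the equations $\widetilde S\widetilde{\boldsymbol\zeta}_1=s\widetilde{\boldsymbol\xi}_1$ and $\widetilde S^\top\widetilde{\boldsymbol\xi}_1=s\widetilde{\boldsymbol\zeta}_1$ onto $\mathbf u,\mathbf v$ and onto their complements. Adding the resulting inequalities gives
$$(s-d)\big(|\langle\mathbf u,\widetilde{\boldsymbol\xi}_1\rangle|+|\langle\mathbf v,\widetilde{\boldsymbol\zeta}_1\rangle|\big)\le O_P(1),\qquad (s-\|Z\|)\big(\|P\widetilde{\boldsymbol\xi}_1\|+\|P'\widetilde{\boldsymbol\zeta}_1\|\big)\le O_P(1).$$
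If $x<1$, then $s-d\to\infty$. If $x>1$, then $s-\|Z\|\to\infty$. Theorem 3.3(ii) follows. ∎

## S.5. Proof of Theorem 3.4

We combine the Aronszajn–Donoghue criterion for atoms (see [19]) with a subordination inequality of the kind used in [2]. By Theorem 3.2(i), Lemma S.2 applies, with $\mu_2=\beta\mu_1$ on $(0,\infty)$.

The resolvent identity gives
$$\mathbf U^\top(\widetilde{\mathcal H}-z)^{-1}\mathbf U=(M(z)^{-1}+\mathbf D)^{-1}.$$
By (S.1), the spectral measures of $\widetilde{\mathcal H}$ at $(\mathbf u,0)$ and $(0,\mathbf v)$ converge weakly to measures $\nu_1$ and $\nu_2$ with Stieltjes transforms
$$(1/G_1-d^2G_2)^{-1}\qquad\text{and}\qquad(1/G_2-d^2G_1)^{-1}.$$
Both transforms are asymptotic to $-1/z$ at $i\infty$, so $\nu_1,\nu_2$ are probability measures.

**Step I. There are no atoms away from zero.** Suppose $\nu_2$ has an atom at $x$, and let $z=x+i\eta$ with $\eta\downarrow0$. Then $d^2G_1-1/G_2=O(\eta)$. Both $G_1$ and $-1/G_2$ have positive imaginary part, so
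$$\operatorname{Im}G_1=O(\eta),\qquad \operatorname{Im}(-1/G_2)=O(\eta).\tag{S.5}$$
As $|G_1'|\le\operatorname{Im}G_1/\eta$, the function $G_1$ has a finite real limit. If $x\ne0$, so does $G_2=\beta G_1-(1-\beta)/z$. Consequently,
$$G_1G_2\to d^{-2},\qquad z_1z_2\to y\ \text{ for some }y\in\mathbb R.$$

Lemma S.2 and $\operatorname{Im}z_1,\operatorname{Im}z_2\ge\eta$ give
$$\operatorname{Im}G_1=\int\frac{s^2\operatorname{Im}z_2+|z_2|^2\operatorname{Im}z_1}{|s^2-z_1z_2|^2}\,\mu_1(ds)\ge\eta\int\frac{s^2\,\mu_1(ds)}{|s^2-z_1z_2|^2}.$$
By (S.5) and Fatou's lemma, $\int_{s>0}s^2(s^2-y)^{-2}\mu_1(ds)<\infty$. The lower bound in Theorem 3.2(i) excludes this for every $y\ge0$. For $y<0$, however,
$$G_1G_2\to y\int\frac{\mu_1(ds)}{s^2-y}\int\frac{\mu_2(ds)}{s^2-y}<0,$$
which contradicts $G_1G_2\to d^{-2}$. So $\nu_2$ has no atom away from zero. The same argument applies to $\nu_1$.

**Step II. At most one measure has an atom at zero.** Otherwise, (S.5) and its analogue for $\nu_1$ show that both $\operatorname{Im}G_1(i\eta)$ and $\operatorname{Im}(-1/G_1(i\eta))$ are $O(\eta)$. But $G_1(i\eta)$ is purely imaginary, so their product is $1$.

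**Step III. Conclude.** One of the two limits, say $\nu_2$, has no atoms. The largest atom of the corresponding spectral measure of $\widetilde{\mathcal H}$ therefore tends to zero. Each $(\widetilde{\boldsymbol\xi}_i,\widetilde{\boldsymbol\zeta}_i)/\sqrt2$ is a unit eigenvector of $\widetilde{\mathcal H}$, so
$$\Gamma\le\max_i\langle\mathbf v,\widetilde{\boldsymbol\zeta}_i\rangle^2\to0.\qquad∎$$

## S.6. Proof of Theorem 4.1

The bound (S.4) holds for every $\sigma\ge0$. Taking $\ell=w$ and $k=\lceil\log n\rceil$ shows that $V(w)\le\log n$ with probability tending to one. The support of $F$ then has at most $\log n$ entries per row and $w$ per column.

By Gaussian and spherical tail bounds, all entries of $S+Z_0$ lie in $[-\kappa,\kappa]$ with probability tending to one. In that case, $\widetilde S^\kappa-(S+Z_0)$ vanishes outside the support of $F$, and its entries are bounded by $2\kappa$. The Schur test bounds its norm by $2\kappa\sqrt{w\log n}$. ∎
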